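# Mini-Batch Active Sampling for Min-Max Fairness with Near-Optimal Samples and Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a min-max fair model can be learned from a near-optimal number of samples in essentially as few sequential steps as ordinary training requires. For $g$ groups with convex, $H$-smooth risks on a domain of diameter $W$, our active sampling algorithm examines each datapoint once and reaches accuracy $\varepsilon$ in $\tilde O(\sqrt{HW^2/\varepsilon}+g^{1/3})$ mini-batches. Earlier sample-optimal guarantees require order $1/\varepsilon$ mini-batches or more. The first term is necessary even for one group, and a term polynomial in $g$ is necessary even for linear losses. We also obtain matching bounds, up to logarithms, for deterministic algorithms that see only one averaged gradient per mini-batch.

## 1 Introduction

Min-max fairness asks for a model whose risk on the worst off group is as small as possible. Abernethy et al. (2022) give two algorithms for convex losses. One samples actively from the worst off group and converges at rate $1/\sqrt T$. The other reweights the groups and has a stated rate of $1/T$, but reads the whole dataset in every step. The authors note that the second has no natural sampling version, and they doubt that mini-batches can improve the guarantee of the first.

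Ordinary training involves no such choice. For a smooth convex risk, accelerated mini-batch gradient descent is sample-optimal and takes only $O(\varepsilon^{-1/2})$ steps (Lan, 2012; Cotter et al., 2011). Fair training faces two obstacles. The maximum of smooth risks is not smooth. Moreover, a sample-optimal learner must concentrate its data on the groups that matter, which it discovers only as the model changes.

We overcome both obstacles. Algorithm 1 gives the template.

> **Algorithm 1: Active sampling with look-ahead**
>
> 1. Form a rough estimate of each group's gradient.
> 2. **Repeat:**
>    - Use the estimate to predict jointly the next step and the groups that will be worst off after it.
>    - Sample a mini-batch concentrated on those groups.
>    - Update the model, the group weights and the estimate.

Theorem 1 shows that this strategy is simultaneously near-optimal in samples and in rounds, apart from $\tilde O(g^{1/3})$ additional rounds. Theorem 2 treats a learner that sees only averaged gradients. Theorems 3 and 4 give the lower bounds.

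## 2 Preliminaries

There are $g\ge2$ groups with distributions $D_1,\dots,D_g$. The parameter set $\Theta\subset\mathbb R^d$ is compact and convex, with diameter at most $W$. Put
$$f_i(\theta)=\mathbb E_{z\sim D_i}\ell(\theta;z),\qquad F(\theta)=\max_i f_i(\theta).$$
Let $\theta^\star$ minimize $F$ over $\Theta$. The *error* of $\theta$ is $F(\theta)-F(\theta^\star)$.

Write $f=(f_1,\dots,f_g)$, and let $J(x)$ be the matrix with rows $\nabla f_i(x)$. The linearizations at $x$ are
$$f^x(y)=f(x)+J(x)(y-x),\qquad \ell^x(y;z)=\ell(x;z)+\langle\nabla\ell(x;z),y-x\rangle .$$

**Assumption 1.** Each $f_i$ is convex with $H$-Lipschitz gradient on $\mathbb R^d$, and $\|\nabla f_i\|\le L$ on $\Theta$.

This implies (Nesterov, 2004, Theorem 2.1.5)
$$0\le f_i(y)-f_i^x(y)\le\tfrac H2\|y-x\|^2,\qquad \|\nabla f_i(x)-\nabla f_i(y)\|^2\le2H\big(f_i(y)-f_i^x(y)\big).\tag{1}$$

Say that a random vector $\xi$ has *size* $\sigma$ if $\mathbb E\exp(\|\xi\|^2/\sigma^2)\le e$.

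**Assumption 2.** There are $\sigma,s>0$ such that for all $i$, all $x,y\in\Theta$ and $z\sim D_i$, the errors $\nabla\ell(x;z)-\nabla f_i(x)$ and $\ell^x(y;z)-f_i^x(y)$ have mean zero and sizes $\sigma$ and $s$, respectively.

**Rounds.** In a round, the learner chooses $x\in\Theta$ and how many fresh datapoints to draw from each group. It sees $\ell(x;z)$ and $\nabla\ell(x;z)$ for each of them and never accesses them again. The benchmark number of samples is
$$n^\star=\frac{\sigma^2W^2+gs^2}{\varepsilon^2}.$$

**Remark 1.** Consider logistic regression on the unit ball, with features that are $O(1)$-sub-Gaussian in every direction. Then $H,L,s=O(1)$ and $\sigma=O(\sqrt d)$, so $n^\star=O((d+g)/\varepsilon^2)$. Uniform convergence on every group would instead call for order $dg/\varepsilon^2$ samples.

**Notation.** The simplex is $\Delta_g$, its vertices are $e_i$, and $\Lambda=1+\log g$. For nonnegative vectors, $q\vee w$ is the coordinatewise maximum, $|w|=\sum_iw_i$, and
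$$\mathrm{KL}(q\|w)=\sum_i\big(q_i\log(q_i/w_i)-q_i+w_i\big).$$
On the simplex, $\frac14\|q-p\|_1^2\le\|\sqrt q-\sqrt p\|^2\le\mathrm{KL}(q\|p)$. The symbol $\lesssim$ hides absolute constants. The symbols $\tilde O$ and $\tilde\Omega$ also hide factors polylogarithmic in $g$, $LW/\varepsilon$, the number of rounds and the inverse failure probability.

## 3 Algorithms and Analysis

### 3.1 Accelerated Stochastic Optimization

Fix a batch parameter $k\ge g$. For $x,y\in\Theta$ and $q\in\Delta_g$, the routine $\mathrm{Batch}(x,y,q)$ draws $k_i=\lceil k(q_i+1/g)\rceil$ points $z_{ij}$ from each group $i$. It returns $(u,h)$, where
$$u_i=\frac1{k_i}\sum_j\ell^x(y;z_{ij}),\qquad h=\sum_i\frac{q_i}{k_i}\sum_j\nabla\ell(x;z_{ij}).$$
This takes one round and at most $3k$ datapoints. The outputs are unbiased estimates of $f^x(y)$ and $J(x)^\top q$.

The algorithm runs in phases. Each phase reduces a bound $\Gamma$ on the error by a constant factor.

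> **Algorithm 2: One phase**
>
> **Input:** $\theta_0\in\Theta$, $\Gamma>0$, a length $N$, a matrix $B_0\in\mathbb R^{g\times d}$ and a radius $G$.
>
> **Init:** $x=y=\theta_0$, $A=N$, $p=w=(\frac1g,\dots,\frac1g)$, $B=B_0$, $\eta=\frac{64W^2}{N\Gamma}$, $\gamma=\frac{64\Lambda}{N\Gamma}$.
>
> **Repeat $N$ times** (the subscript $+$ marks the next iteration's value):
>
> 1. Set $x^\circ=\frac{Ax+y}{A+1}$ and $(u,h)=\mathrm{Batch}(x^\circ,y,p)$.
> 2. Let $R(q)=\mathrm{KL}(q\|p)+\mathrm{KL}(q\vee w\|w)$. For $a\in[0,1]$, let $(y_a,q_a)$ be the saddle point of
> $$\min_{y'\in\Theta}\max_{q\in\Delta_g}\ a\langle q,u\rangle+a\langle h+B^\top(q-p),y'-y\rangle+\frac{\|y'-y\|^2}{2\eta}-\frac{R(q)}\gamma .$$
> 3. Let $m(a)=\frac{\|y_a-y\|^2}{2\eta}+\frac{R(q_a)}\gamma$. Take $a=1$ if $m(1)\le8\Gamma$, and otherwise take $a$ with $m(a)=8\Gamma$. Set $(\hat y,\hat q)=(y_a,q_a)$.
> 4. Set $(u',h')=\mathrm{Batch}(x^\circ,\hat y,\hat q)$.
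> 5. Set $A_+=A+a+1$ and $x_+=(Ax+a\hat y+\theta_0)/A_+$. Let $u''$ be the first output of $\mathrm{Batch}(x_+,\theta_0,p)$.
> 6. Set
> $$y_+=\mathrm{Proj}_\Theta(y-\eta ah'),\qquad p_+=\arg\max_{q\in\Delta_g}\Big\{\langle q,au'+u''\rangle-\frac{R(q)}\gamma\Big\},\qquad w_+=w\vee p_+ .$$
> 7. Let $X=a(p_+-\hat q)(\hat y-y)^\top+a(\hat q-p)(\hat y-y_+)^\top$. For each row $i$, let $Q_i$ be the sum of $\|X_i\|^2$ up to and including this iteration. Let $B_{+,i}$ be the projection of $B_i+\sqrt2\,GX_i/\sqrt{Q_i}$ onto the ball of radius $G$ around $B_{0,i}$, with $0/0=0$.
>
> **Return** $x$.

The objective in line 2 is strictly convex in $y'$ and strictly concave in $q$, on compact sets. Its saddle point is therefore unique and continuous in $a$. Since $p\le w$ throughout, $m(0)=0$, so line 3 is well defined. Lines 2 and 3 use no data.

Three features drive the analysis.

- Line 7 corrects $B$ by online learning, using only the differences between predicted and realized steps. Its regret bound holds for every sequence $X$, however noisy.
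- The second term of $R$ charges the weights for exceeding their past maxima. This keeps $|w|=O(\Lambda)$, so correcting all $g$ rows costs little more than correcting one.
- Line 5 pulls the model toward $\theta_0$. By (1), a group whose gradient has drifted far from its value at $\theta_0$ gains from this pull, and the gain pays for the drift.

**Lemma 1.** *There are absolute constants $C_0,c_0>0$ with the following property. For $\delta'\in(0,1)$, put*
$$\iota=\log(14gN/\delta'),\qquad \nu=C_0(\sigma W+s\sqrt g)\sqrt{\iota/k}.$$
*Suppose that $\theta_0$ has error at most $\Gamma$, that $\|B_{0,i}-\nabla f_i(\theta_0)\|\le G$ for all $i$, and that*
$$\kappa:=\frac WN\sqrt{\frac{H\Lambda}\Gamma}+\frac{GW\Lambda}{\Gamma N^{3/2}}+\frac\nu\Gamma\sqrt{\frac\Lambda N}\le c_0 .\tag{2}$$
*Then, with probability at least $1-\delta'$, Algorithm 2 returns a point with error at most $0.95\,\Gamma$.*

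The proof is in Appendix A. We use the following concentration fact (Juditsky and Nemirovski, 2008).

> **(C)** A sum of martingale differences in Euclidean space, with deterministic conditional sizes $\sigma_j$, has size $O\big((\sum_j\sigma_j^2)^{1/2}\big)$.

By Markov's inequality, a vector of size $\sigma$ has norm above $\sigma\sqrt\iota$ with probability at most $e^{1-\iota}$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $0<\varepsilon<LW$, $\delta\in(0,1)$ and $k\ge g$. There is an algorithm that draws at most $3k$ datapoints per round and, with probability at least $1-\delta$, reaches error at most $\varepsilon$ in*
$$T=\tilde O\left(1+\sqrt{\frac{HW^2}\varepsilon}+\min\Big\{g,\frac{\sigma^2W^2}{s^2}\Big\}^{1/3}+\frac{n^\star}k\right)$$
*rounds.*

**Proof.** Every point of $\Theta$ has error at most $LW$. Run phases with $\Gamma=LW,\ 0.95LW,\dots$ while $\Gamma>\varepsilon$, starting each from the previous output. There are $P=O(1+\log(LW/\varepsilon))$ phases. Put $\delta'=\delta/(2P)$.

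Before a phase of length $N$, spend $N$ rounds at $\theta_0$, drawing $\lceil k/g\rceil$ points per group in each. Let $B_{0,i}$ be the mean gradient of group $i$. By (C), with probability at least $1-\delta'$, all rows are accurate to
$$G=C\sigma\sqrt{g\iota/(kN)}$$
for an absolute constant $C$. Choose the smallest $N$ that satisfies (2) with this $G$. Then
$$N\lesssim1+\sqrt{\frac{HW^2\Lambda}\Gamma}+\Big(\frac{g\sigma^2W^2\iota\Lambda^2}{k\Gamma^2}\Big)^{1/4}+\frac{\iota\Lambda(\sigma^2W^2+gs^2)}{k\Gamma^2}.\tag{3}$$
The phase takes $4N$ rounds. By Lemma 1 and a union bound, all phases succeed with probability at least $1-\delta$.

Finally, let $b=\min\{g,\sigma^2W^2/s^2\}$. Then $g\sigma^2W^2/\varepsilon^2\le bn^\star$, and
$$(bn^\star/k)^{1/4}=(b^{1/3})^{3/4}(n^\star/k)^{1/4}\le b^{1/3}+n^\star/k .$$
Summing (3) over the phases proves the theorem. ∎

The Lipschitz constant $L$ enters only through logarithms. Separate group gradients are needed at only $P$ parameter values.

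**Corollary 1.** *Let $T^\star=1+\sqrt{HW^2/\varepsilon}+\min\{g,\sigma^2W^2/s^2\}^{1/3}$. With $k=\max\{g,\lceil n^\star/T^\star\rceil\}$, the algorithm uses $\tilde O(T^\star)$ rounds and $\tilde O(n^\star+gT^\star)$ samples. In particular, if $H>0$ and $\varepsilon$ is small enough in terms of the other parameters, it uses*
$$\tilde O(n^\star)\ \text{samples}\qquad\text{and}\qquad\tilde O\big(\sqrt{HW^2/\varepsilon}\big)\ \text{rounds}.$$

**Corollary 2.** *If the risks are also $\mu$-strongly convex, the number of rounds can be bounded by*
$$\tilde O\left(\sqrt{\frac H\mu}+g^{1/3}+\frac1k\Big(\frac{\sigma^2}{\mu\varepsilon}+\frac{gs^2}{\varepsilon^2}\Big)\right).$$

**Proof.** Error at most $\Gamma$ implies $\|\theta_0-\theta^\star\|^2\le2\Gamma/\mu$. Run each phase on the intersection of $\Theta$ with this ball around $\theta_0$, and use (3) with $W^2=8\Gamma/\mu$. ∎

With large batches, the number of rounds in Corollary 2 is polylogarithmic in $1/\varepsilon$.

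### 3.2 Averaged Gradients

Training code often computes just one averaged gradient per mini-batch. We say that a learner has *averaged feedback* if it sees only the outputs $(u,h)$ of $\mathrm{Batch}$. These require one forward-mode pass and one backward pass.

**Theorem 2.** *In the setting of Theorem 1, a learner with averaged feedback achieves the same guarantee in*
$$T=\tilde O\left(\sqrt{\frac{HW^2}\varepsilon}+\Big(\frac{LW}\varepsilon\Big)^{2/3}+\frac{n^\star}k\right)$$
*rounds.*

**Proof.** Run the same phases with $B_0=0$ and $G=L$. The third term of (3) becomes $(LW\Lambda/\Gamma)^{2/3}$. ∎

### 3.3 Lower Bounds

Taking $\delta=\varepsilon/(LW)$ in Theorems 1 and 2 gives expected error at most $2\varepsilon$. Both algorithms are deterministic given their feedback.

**Theorem 3.** *Let $\varepsilon\le c\min\{LW,L^2/H\}$ for a small absolute constant $c$. Suppose that a possibly randomized algorithm uses at most $T\ge1$ rounds and $n$ samples, and has expected error at most $\varepsilon$ on all instances satisfying Assumptions 1 and 2, in every dimension. Then*
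$$n\gtrsim n^\star\qquad\text{and}\qquad T\gtrsim\sqrt{HW^2/\varepsilon}.$$
*If the algorithm is deterministic with averaged feedback and $g\ge(LW/\varepsilon)^2$, then also $T=\tilde\Omega((LW/\varepsilon)^{2/3})$.*

Theorem 3 adapts known bounds to our assumptions (Appendix B). It matches every term of Theorem 2, and every term of Theorem 1 except the cube root. The next result, proved in Appendix C, shows that the cube root cannot be replaced by a polylogarithm.

**Theorem 4.** *Let $g$ be sufficiently large, $n\ge g$, $2\le T+1\le g^{1/13}$ and $s=\sigma W/\sqrt g$. For every algorithm using at most $T$ rounds and $n$ samples, there are affine losses satisfying Assumption 2 on which its expected error is*
$$\gtrsim\frac{g^{1/4}}{T^{13/4}}\cdot\frac{\sigma W}{\sqrt n}.$$
*Thus learning from $\tilde O(n^\star)$ samples can require $\tilde\Omega(g^{1/13})$ rounds even when $H=0$.*

**Remark 2 (Smoothness).** For merely Lipschitz convex losses, the worst-case error after $T$ rounds is $\Omega(LW/\sqrt T)$ even with exact gradients. The doubt of Abernethy et al. about mini-batching is therefore justified in that generality. For the same reason, their $1/T$ guarantee needs a smoothness assumption.

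## 4 Related Work

**Min-max fairness.** Martinez et al. (2020) and Diana et al. (2021) learn min-max fair models by repeated retraining. Abernethy et al. (2022) replace retraining by gradient steps. Sample bounds that are additive in $g$ are due to Haghtalab et al. (2022), Soma et al. (2022) and L. Zhang et al. (2023). Their algorithms make order $\varepsilon^{-2}$ updates, as does the decentralized method of Bai et al. (2026).

**Min-max optimization.** Stochastic mirror-prox (Juditsky et al., 2011), run on actively sampled batches, takes $\tilde O((HW^2+LW)/\varepsilon+n^\star/k)$ rounds. Accelerated variants such as that of Chen et al. (2017) retain a $1/\varepsilon$ term. To our knowledge, this was the best dependence on $\varepsilon$ for a sample-optimal method. With exact gradients of all groups in every round, $O(\sqrt{HW^2/\varepsilon})$ rounds suffice (Nesterov, 2004; Lan and Zhang, 2023). Theorem 1 reaches this count although most group gradients are never estimated accurately.

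**Learning the matrix.** Karmarkar et al. (2026) solve bilinear games with $\tilde O(\varepsilon^{-2/3})$ exact matrix-vector products, matching the lower bound of Kornowski and Shamir (2026). Improving a matrix model whenever it mispredicts, and amortizing this in local norms, is their idea. Jiang et al. (2023) use online learning to update a Hessian model. In our setting the matrix moves with the parameters and every observation is noisy.

**Active sampling.** Z. Zhang et al. (2024) identified the sum of running maxima of the group weights as a key quantity, and bounded it along the trajectory of Hedge. We enforce such a bound through the regularizer, in the spirit of online covering (Buchbinder and Naor, 2009). Haghtalab et al. (2025) learn VC classes in $\tilde O(\sqrt g)$ sampling rounds, allowing unlimited optimization over stored data between rounds.

**Acceleration.** Our averaging step combines anytime averaging (Cutkosky, 2019), damped momentum (Carmon et al., 2022) and a pull toward a snapshot (Allen-Zhu, 2017).

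## 5 Discussion

**Limitations.** We count samples and rounds, not arithmetic. The algorithm stores a $g\times d$ matrix, solves its data-free subproblems exactly, and knows the constants in the assumptions. Every batch includes every group. We have not determined the exponent of the additive term in $g$, which lies between $1/13$ and $1/3$. We report no experiments.

**Our contribution.** For smooth convex risks, active sampling and acceleration are compatible. At high accuracy and up to logarithms, a min-max fair model can be learned from the minimum number of samples in the same number of sequential steps as an ordinary model.

# Appendix

## A Proof of Lemma 1

Adding a constant to all losses does not change the iterates. We may therefore assume that $F(\theta_0)=0$ and $F(\theta^\star)=-\Gamma_0$, where $0\le\Gamma_0\le\Gamma$. Define $D(x)=-f^x(\theta_0)\in\mathbb R^g$. Since $f_i(\theta_0)\le0$, (1) gives
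$$D(x)_i\ge0,\qquad\|\nabla f_i(x)-\nabla f_i(\theta_0)\|^2\le2H\,D(x)_i.\tag{4}$$

Write $f^\circ=f^{x^\circ}$, $J^\circ=J(x^\circ)$, $J_0=J(\theta_0)$ and $\theta^\dagger=(\theta_0+\theta^\star)/2$. Sums without an index run over the $N$ iterations. Vector inequalities are coordinatewise.

**Step 1: Sampling errors.** Define the errors by
$$u=f^\circ(y)+\xi,\qquad u'=f^\circ(\hat y)+\xi',\qquad u''=-D(x_+)+\xi'',$$
$$h=J^{\circ\top}p+\zeta,\qquad h'=J^{\circ\top}\hat q+\zeta'.$$
We have $k_i\ge k/g$ and $\sum_iq_i^2/k_i\le1/k$. By (C), conditionally on earlier batches, each coordinate of $\xi,\xi',\xi''$ has size $O(s\sqrt{g/k})$, and $\zeta,\zeta'$ have size $O(\sigma/\sqrt k)$.

For each group $i$, put
$$\mu_i=\langle\hat q-e_i,a\xi'+\xi''\rangle-a\langle\zeta',\hat y-\theta^\dagger\rangle .$$
The values $a,\hat q,\hat y$ are fixed before the second and third batches are drawn, so (C) also applies to $\sum\mu_i$. Take $C_0$ large enough and apply a union bound over at most $5gN$ events. With probability at least $1-\delta'$, in all iterations and for all $i$,
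$$\|\xi\|_\infty,\ \|\xi'\|_\infty,\ \|\xi''\|_\infty,\ W\|\zeta\|,\ W\|\zeta'\|\le\nu,\qquad\sum\mu_i\le\nu\sqrt N.\tag{5}$$
The rest of the proof is deterministic on this event.

**Step 2: Averaging.** Let $\hat x=(Ax+\hat y)/(A+1)$. Then
$$A_+x_+=(1-a)Ax+a(A+1)\hat x+\theta_0,$$
and the three coefficients sum to $A_+$. Applying the affine map $f^{x_+}\le f$ gives
$$A_+f(x_+)\le(1-a)Af(x)+a(A+1)f(\hat x)-D(x_+).$$
Since $\hat x-x^\circ=(\hat y-y)/(A+1)$ and $A\ge N$, (1) gives
$$(A+1)f_i(\hat x)\le Af_i(x)+f_i^\circ(\hat y)+\frac H{2N}\|\hat y-y\|^2.$$
Therefore
$$A_+f_i(x_+)-Af_i(x)\le af_i^\circ(\hat y)-D(x_+)_i+\frac H{2N}\|\hat y-y\|^2.\tag{6}$$

**Step 3: Group weights.** The partial derivatives of $R$ are
$$\partial_jR(q)=\log\frac{q_j}{p_j}+\log\frac{q_j\vee w_j}{w_j}.$$
In particular, $R-\mathrm{KL}(\cdot\|p)$ is convex, and $p_+$ and $\hat q$ have positive coordinates.

Put $U=au'+u''$. By the optimality of $p_+$, the quantity $\gamma U_j-\log\frac{p_{+,j}w_{+,j}}{p_jw_j}$ does not depend on $j$. Also, $p_{+,j}=w_{+,j}$ whenever $w_{+,j}\ne w_j$, so
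$$\sum_jp_{+,j}\log\frac{w_{+,j}}{w_j}=\mathrm{KL}(w_+\|w)+|w_+|-|w|.$$
Fix $i$ and let $\Psi=|w|-\log(p_iw_i)$. These two observations give the identity
$$\gamma\langle e_i-p_+,U\rangle=\Psi-\Psi_+-R(p_+).$$

The optimality of $\hat q$ in line 2, together with the convexity of $R-\mathrm{KL}(\cdot\|p)$, gives
$$\gamma a\langle p_+-\hat q,\,u+B(\hat y-y)\rangle\le R(p_+)-R(\hat q)-\mathrm{KL}(p_+\|\hat q).$$
Add the last two displays and substitute the definitions of the errors:
$$\begin{aligned}af_i^\circ(\hat y)-D(x_+)_i\le{}&a\langle\hat q,f^\circ(\hat y)\rangle-\langle p_+,D(x_+)\rangle+a\langle p_+-\hat q,(J^\circ-B)(\hat y-y)\rangle\\&+\langle p_+-\hat q,a\xi'+\xi''-a\xi\rangle+\langle\hat q-e_i,a\xi'+\xi''\rangle\\&+\frac{\Psi-\Psi_+-R(\hat q)-\mathrm{KL}(p_+\|\hat q)}\gamma .\end{aligned}\tag{7}$$

**Step 4: Model parameters.** The optimality conditions for $y_+$ and $\hat y$ give
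$$2\eta a\langle h',y_+-\theta^\dagger\rangle\le\|y-\theta^\dagger\|^2-\|y_+-\theta^\dagger\|^2-\|y_+-y\|^2,$$
$$2\eta a\langle h+B^\top(\hat q-p),\hat y-y_+\rangle\le\|y_+-y\|^2-\|y_+-\hat y\|^2-\|\hat y-y\|^2.$$
Moreover, for every $j$,
$$f_j^\circ(\theta^\dagger)=\tfrac12f_j^\circ(\theta^\star)+\tfrac12f_j^\circ(\theta_0)\le-\tfrac12\Gamma_0-\tfrac12D(x^\circ)_j.$$
Combining these three inequalities yields
$$\begin{aligned}a\langle\hat q,f^\circ(\hat y)\rangle\le{}&-\frac a2\Gamma_0-\frac a2\langle\hat q,D(x^\circ)\rangle+a\langle\hat q-p,(J^\circ-B)(\hat y-y_+)\rangle\\&+a\langle\zeta'-\zeta,\hat y-y_+\rangle-a\langle\zeta',\hat y-\theta^\dagger\rangle\\&+\frac{\|y-\theta^\dagger\|^2-\|y_+-\theta^\dagger\|^2-\|y_+-\hat y\|^2-\|\hat y-y\|^2}{2\eta}.\end{aligned}\tag{8}$$

**Step 5: Summation.** Let $\bar x,\bar A,\bar w$ be the final values of $x,A,w$. Write $m=m(a)$ and define
$$m'=\frac{\|y_+-\hat y\|^2}{2\eta}+\frac{\mathrm{KL}(p_+\|\hat q)}\gamma,\qquad S=\sum\Big(\frac a2\langle\hat q,D(x^\circ)\rangle+\langle p_+,D(x_+)\rangle\Big),$$
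$$Z=N\Gamma+\sum m'+S+\frac{|\bar w|}\gamma .$$
All four terms of $Z$ are nonnegative.

Initially $Af_i(x)\le0$, $\Psi\le2\Lambda$ and $\|y-\theta^\dagger\|\le W/2$. So the initial value of $\Psi/\gamma+\|y-\theta^\dagger\|^2/(2\eta)$ is at most $3N\Gamma/64$. At the end $\Psi\ge|\bar w|$, since $p_i,w_i\le1$. Summing (6)–(8) gives
$$\bar Af_i(\bar x)\le-\frac{\Gamma_0}2\sum a-\sum m-(Z-N\Gamma)+\frac{3N\Gamma}{64}+E_1+E_2+E_3+E_4,\tag{9}$$
where
$$E_1=\sum\frac H{2N}\|\hat y-y\|^2,$$
$$E_2=\sum\big(\mu_i+\langle p_+-\hat q,a\xi'+\xi''-a\xi\rangle+a\langle\zeta'-\zeta,\hat y-y_+\rangle\big),$$
$$E_3=\sum\langle J_0-B,X\rangle,\qquad E_4=\sum\langle J^\circ-J_0,X\rangle .$$

**Step 6: Each $E_j$ is at most $O(\kappa Z)$.** We may assume $c_0\le1$. Put $r=\sqrt{m'/\Gamma}$. By the definition of $Z$ and the inequality $2r\le1+r^2$,
$$N,\ \sum r,\ \sum r^2\le\frac Z\Gamma,\qquad|\bar w|\lesssim\frac{\Lambda Z}{N\Gamma}.\tag{10}$$
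The bound $m\le8\Gamma$ and the definition of $m'$ give
$$\|\hat y-y\|\lesssim\frac W{\sqrt N},\quad\|\sqrt{\hat q}-\sqrt p\|\lesssim\sqrt{\frac\Lambda N},\quad\|\hat y-y_+\|\lesssim\frac{rW}{\sqrt N},\quad\|\sqrt{\hat q}-\sqrt{p_+}\|\lesssim r\sqrt{\frac\Lambda N}.\tag{11}$$

*Curvature.* By (11), $E_1\lesssim HW^2/N\le\kappa^2N\Gamma\le\kappa Z$.

*Noise.* By (5), (10) and (11),
$$E_2\lesssim\nu\sqrt N+\nu\sqrt{\Lambda/N}\sum r\lesssim\kappa Z.$$

For $E_3$ and $E_4$, note that $X$ is a sum of two terms of the form $\pm a(\hat q-\tilde p)v^\top$. Here $(\tilde p,v)$ is either $(p_+,\hat y-y)$ or $(p,\hat y-y_+)$. Put $b_j=|\sqrt{\hat q_j}-\sqrt{\tilde p_j}|$. In both cases, (11) gives
$$\|b\|\,\|v\|\lesssim\frac{W\sqrt\Lambda}N\,r,\qquad\|b\|^2\|v\|\lesssim\frac{W\Lambda}{N^{3/2}}(r+r^2).\tag{12}$$

*Learning the matrix.* Line 7 runs adaptive projected gradient ascent on each row. On a ball of radius $G$, with these step sizes, its regret for any sequence of linear gains $X_j$ is at most $2\sqrt2\,G(\sum\|X_j\|^2)^{1/2}$ (Orabona, 2019, Chapter 4). Each row of $J_0$ lies in its ball, so
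$$E_3\le3G\sum_j\Big(\sum\|X_j\|^2\Big)^{1/2}.$$
Since $\tilde p\le\bar w$, we have $|\hat q_j-\tilde p_j|\le2b_j\sqrt{\bar w_j}+b_j^2$. By the triangle and Cauchy–Schwarz inequalities, each of the two terms of $X$ contributes at most
$$3G\left(2\sqrt{|\bar w|}\Big(\sum\|b\|^2\|v\|^2\Big)^{1/2}+\sum\|b\|^2\|v\|\right)\lesssim\frac{GW\Lambda}{\Gamma N^{3/2}}\,Z\le\kappa Z,$$
where we used (10) and (12).

*Drift of the gradients.* Let $\omega_j=\|\nabla f_j(x^\circ)-\nabla f_j(\theta_0)\|^2$. Cauchy–Schwarz gives
$$|\langle\hat q-\tilde p,(J^\circ-J_0)v\rangle|\le\|b\|\,\|v\|\sqrt{2\langle\hat q+\tilde p,\omega\rangle}.$$
Both $x$ and $x_+$ lie within $3W/N$ of $x^\circ$. So (4) implies
$$\omega_j\le2H\,D(x^\circ)_j,\qquad\omega_j\le4H\min\{D(x)_j,D(x_+)_j\}+\frac{18H^2W^2}{N^2}.$$
The sum $S$ contains $\frac a2\langle\hat q,D(x^\circ)\rangle$ and $\langle p_+,D(x_+)\rangle$. It also contains $\langle p,D(x)\rangle$, from the preceding iteration. The first iteration has no predecessor, but there $x^\circ=\theta_0$ and $\omega=0$. Consequently,
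$$\sum a^2\langle\hat q+\tilde p,\omega\rangle\lesssim HS+H^2W^2/N\lesssim HZ .$$
Cauchy–Schwarz over the iterations, with (10) and (12), gives
$$E_4\lesssim\frac{W\sqrt\Lambda}N\sqrt{\frac Z\Gamma}\sqrt{HZ}\le\kappa Z .$$

**Step 7: Conclusion.** Choose $c_0$ so small that $E_1+\dots+E_4\le Z/64$. Maximizing (9) over $i$ gives
$$\bar AF(\bar x)\le-\frac{\Gamma_0}2\sum a-\sum m+\frac{N\Gamma}{16}.\tag{13}$$
Now $2N\le\bar A\le3N$ and $F(\bar x)\ge-\Gamma$, so $\sum m<4N\Gamma$. Every iteration with $a<1$ has $m=8\Gamma$. There are therefore fewer than $N/2$ such iterations, and $\sum a\ge N/2$.

By (13), $F(\bar x)\le-\Gamma_0/12+\Gamma/32$. The error of $\bar x$ is thus at most $\frac{11}{12}\Gamma_0+\frac1{32}\Gamma<0.95\,\Gamma$. ∎

## B Proof of Theorem 3

**Rounds.** Make all groups identical and noiseless. For any randomized method making $T$ exact first-order queries on a ball of diameter $W$, there is, in high dimension, a convex, $L$-Lipschitz, $H$-smooth function on which the expected error is $\gtrsim\min\{HW^2/T^2,LW/\sqrt T\}$. This is the noiseless part of Theorem 1 of Woodworth et al. (2018). Our condition on $\varepsilon$ ensures $\sqrt{HW^2/\varepsilon}\le(LW/\varepsilon)^2$, so $T\gtrsim\sqrt{HW^2/\varepsilon}$.

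**Averaged feedback.** For noiseless linear losses, a round returns one product with $J$ and one with $J^\top$. Kornowski and Shamir (2026, Theorem 5.1) show the following for an absolute constant $C$. If $T>C$, $d>CT$ and $g>CT^2\log T$, then every deterministic method making $T$ such queries has, on some instance, error
$$\gtrsim\frac{LW}{T\big(\sqrt{T\log(gd)}+\log(gd)\big)}.$$
If $T\le(LW/\varepsilon)^{2/3}$, our hypothesis on $g$ lets us apply this with $d=O(T)$, after increasing $T$ above $C$ if needed. This gives the claim.

**Gradient noise.** Let $\Theta$ be the centered cube of side $W/\sqrt d$. In every group let $\ell(\theta;z)=\langle z,\theta\rangle$ with $z\sim\mathcal N(\mu,\frac{\sigma^2}{4d}I)$. The coordinates of $\mu$ are independent and uniform in $\{\pm16\varepsilon/(W\sqrt d)\}$. Both assumptions hold for large $d$.

If $n\le\sigma^2W^2/(1024\varepsilon^2)$, then $|\mu_j|$ is at most the standard deviation of the $j$th sample mean. Any guess of its sign is then wrong with probability above $0.15$. Each coordinate with $\mu_j\theta_j\ge0$ contributes at least $8\varepsilon/d$ to the error. The expected error therefore exceeds $\varepsilon$.

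**Loss noise.** We use the usual bandit argument, as do Soma et al. (2022). Assume that $g$ is even, ignoring one group otherwise. Let $\Theta=[-W/2,W/2]$. Give half of the groups the loss $L\theta+z$ and the other half $-L\theta+z$, with $z\sim\mathcal N(0,s^2/4)$. Add $8\varepsilon$ to the loss of one uniformly random group. An output that is zero, or has the same sign as that group's slope, has error at least $4\varepsilon$.

Without the added term, the output is independent of the chosen group, so this event has probability at least $1/2$. By the chain rule, the KL divergence between the runs without and with the added term averages at most $128\varepsilon^2n/(gs^2)$. If $n<gs^2/(1024\varepsilon^2)$, Pinsker's inequality leaves probability above $1/4$ for the event. The expected error again exceeds $\varepsilon$. ∎

## C Proof of Theorem 4

By scaling, take $W=2$ and let $\Theta$ be the unit ball of $\mathbb R^g$. Put
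$$K=T+1,\qquad m=\Big\lceil\frac{20K^2n}g\Big\rceil,\qquad\lambda=\frac1{10K\sqrt{2gK}},\qquad\rho^2=\frac{\lambda\sigma^2}{4m}.$$

**The instance.** Draw distinct groups $i_1,\dots,i_K$ uniformly at random, and independent vectors $v_1,\dots,v_K\sim\mathcal N(0,I/g)$. Write $x_0=1/(2\sqrt K)$ and $x_j=\langle v_j,\theta\rangle$. Group $i_j$ has risk $\rho(x_{j-1}-x_j)$, and all other groups have risk zero. A sample loss is the risk plus $\langle\zeta,\theta\rangle$, with $\zeta\sim\mathcal N(0,\frac{\sigma^2}{4g}I)$. Assumption 2 holds.

With probability $1-o(1)$ as $g\to\infty$, the matrix with rows $v_j$ has all singular values in $[1/2,2]$. Then some $\theta\in\Theta$ has $x_j=x_0$ for all $j$, so $F(\theta^\star)=0$. Averaging over the $K$ special groups gives, for every $\theta$,
$$F(\theta)\ge\rho(x_0-x_K)/K.\tag{14}$$

**The special groups are found one at a time.** Call a group *heavy* once more than $m$ of its samples have been requested. Let $t_j$ be the first round in which one of $i_j,\dots,i_K$ becomes heavy, with $t_j=\infty$ if none does. For $j<K$, let $\mathcal E_j$ be the event $t_{j+1}=t_j<\infty$.

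Compare the instance with the modified one in which $v_j,\dots,v_K$ are replaced by zero. In the modified instance, given $i_1,\dots,i_j$, the run is independent of $i_{j+1},\dots,i_K$. At most $n/m$ groups become heavy. Hence $\mathcal E_j$ has probability at most
$$\frac{Kn}{m(g-K)}\le\frac1{10K}$$
in the modified instance.

Now condition on all group identities, on $v_1,\dots,v_{j-1}$, on the samples of the groups other than $i_j,\dots,i_K$, and on the algorithm's randomness. The event $\mathcal E_j$ is then determined by the first $m$ samples of each of $i_j,\dots,i_K$. The sample means of their gradients are sufficient for distinguishing the two instances.

After centering and scaling, each of the $g$ coordinates of these means has law $\mathcal N(0,I)$ in the modified instance and $\mathcal N(0,I+\lambda M)$ in the original one. The coordinates are independent. Here $M=EE^\top$ for a bidiagonal matrix $E$ with entries $\pm1$ and order at most $K$, so $0\preceq M\preceq4I$.

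Since $t-\log(1+t)\le t^2/2$ for $t\ge0$, the KL divergence is at most $4gK\lambda^2$. The total variation distance is therefore at most $\lambda\sqrt{2gK}=1/(10K)$. Thus $\Pr(\mathcal E_j)\le1/(5K)$ in the original instance.

With probability at least $4/5$, no $\mathcal E_j$ occurs. In that case $t_K\ge K>T$, so $i_K$ never becomes heavy.

**The last direction is not learned.** Let $\theta'$ be the output, replaced by zero if $i_K$ becomes heavy. It depends on $v_K$ only through the first $m$ samples of $i_K$. Condition on these samples, the other vectors $v_j$, the group identities, the other groups' samples and the algorithm's randomness. Then $v_K$ is Gaussian with covariance at most $I/g$, and its mean has expected squared norm $\lambda/(1+\lambda)$. Hence
$$\mathbb E|\langle v_K,\theta'\rangle|\le\sqrt\lambda+g^{-1/2}=o(x_0).$$

By Markov's inequality and a union bound, with probability at least $1/2$ we have $F(\theta^\star)=0$ and the output satisfies $x_K\le x_0/2$. By (14), the error is then at least
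$$\frac{\rho x_0}{2K}\gtrsim\frac{g^{1/4}}{K^{13/4}}\cdot\frac\sigma{\sqrt n}.$$
Averaging over the random instance gives a fixed instance with the claimed expected error. ∎
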